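\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{ntn}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Geps}{\mathcal{G}_{\varepsilon}}
\newcommand{\reps}{r_{\varepsilon}}
\newcommand{\Peps}{{\rm (Rec($\varepsilon$))}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rec}{Rec}

\begin{document}

\title{A sharp scenario reduction for recoverable robustness\\ based on low-dimensional faces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biobjective recoverable robustness weighs the worst-case quality of a repaired solution against the worst-case cost of the repair. Carrizosa, Goerigk and Sch\"obel proved that a polytopal uncertainty set may be replaced by its vertices if the decision set is convex and all functions are jointly quasiconvex in decision and scenario. A single uncertain matrix column or a single binary variable can destroy this property.

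We determine which scenarios are needed beyond these assumptions. If the problem has $p$ integer variables and becomes jointly quasiconvex once $k$ linear forms are fixed, then the faces of dimension at most $2^p(k+1)-1$ suffice. This holds for every compact convex uncertainty set, provided that the functions are quasiconvex in the decision. For every polytope, no smaller closed set of scenarios works for all such problems. The known theorem is the case $k=p=0$.

As a consequence, linear problems with a fixed number of uncertain columns can be solved up to an error $\delta$ in time polynomial in $1/\delta$ and in the input, which lists the vertices of the uncertainty set. We complement this with two complexity lower bounds.
\end{abstract}

\section{Introduction}

Robust optimization protects a decision against all scenarios of a given uncertainty set, see \cite{RObook}. In recoverable robustness \cite{LLMS09} the decision may be repaired after the scenario has been observed. Carrizosa, Goerigk and Sch\"obel \cite{CGS16} treat the quality of the repaired solution and the cost of the repair as two objectives, and relate the resulting model to center location problems.

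Since the model has one copy of the variables for each scenario, it matters which scenarios can be discarded. The main reduction result of \cite{CGS16} keeps only the vertices of a polytopal uncertainty set. It requires a convex decision set and joint quasiconvexity in decision and scenario. This covers linear programs with an uncertain right-hand side, but in general neither uncertain coefficients nor integer variables.

\smallskip
\textit{Our contributions.}
We measure the failure of joint quasiconvexity by a rank $k$. For a linear program it is at most the number of uncertain columns. We prove that with $p$ integer variables the uncertainty set can be replaced by the union of its faces of dimension at most
\[ s=2^p(k+1)-1 \]
without changing any recovery radius, the Pareto front or the recoverable-robust solutions (Theorem~\ref{th-main}). The number $s$ does not depend on the number of continuous variables, constraints or uncertain parameters. For every polytope and all $k$ and $p$, this union is the smallest closed set that works for all such problems (Theorem~\ref{th-sharp}). For linear programs of fixed rank we obtain a fully polynomial approximation scheme with additive error (Theorem~\ref{th-lp}), which extends the polynomial algorithm of \cite{CGS16} for $k=0$.

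\smallskip
\textit{Overview.}
Section~\ref{sec-model} contains the model and earlier work. The reduction and its optimality are proved in Section~\ref{sec-red}. Section~\ref{sec-solve} deals with algorithms and their limits, and Section~\ref{sec-concl} collects the results.

\section{Recoverable robustness and known reductions}\label{sec-model}

\subsection{Model formulation}

We are given a family of problems
\[ {\rm P}(\xi)\qquad \min\{f(y,\xi): F_i(y,\xi)\le 0 \text{ for } i=1,\dots,m,\ y\in\X\},\qquad \xi\in\cU, \]
and a metric $d$ on $\R^n$ that prices the recovery. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\cU\subseteq\R^M$ is nonempty, compact and convex, and $\X=\Y\cap(\Z^p\times\R^{n-p})\neq\emptyset$ for a closed convex set $\Y\subseteq\R^n$.
\item[(A2)] The functions $f,F_1,\dots,F_m:\Y\times\cU\to\R$ are lower semicontinuous.
\item[(A3)] The balls $B(x,r)=\{y\in\R^n:d(x,y)\le r\}$, $0\le r<\infty$, are compact and convex. This holds, e.g., for every norm.
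\end{itemize}
For a nonempty set $\W\subseteq\cU$, the biobjective problem of \cite{CGS16} reads
\begin{align*}
\Rec(\W)\qquad \text{minimize }\ &\Big(\sup_{\xi\in\W}f(y(\xi),\xi),\ \sup_{\xi\in\W}d(x,y(\xi))\Big)\\
\text{s.t. }\ &F_i(y(\xi),\xi)\le0\quad\text{for all }\xi\in\W,\ i=1,\dots,m\\
&x\in\X,\ y:\W\to\X .
\end{align*}
Only solutions with finite recovery costs are admitted.

\begin{ntn}
A point $x$ is \emph{recoverable-robust} for $\Rec(\W)$ if it is part of a Pareto efficient pair $(x,y)$. For $\varepsilon\in\R\cup\{\infty\}$ let
\[ \Geps(\xi)=\{y\in\X: f(y,\xi)\le\varepsilon,\ F_i(y,\xi)\le0\text{ for all }i\}. \]
The \emph{radius} of $x$ is $\reps(x,\W)=\sup_{\xi\in\W}d(x,\Geps(\xi))$, where $d(x,\emptyset)=\infty$, and $\reps^*(\W)=\inf_{x\in\X}\reps(x,\W)$. The problem of minimizing $\reps(\cdot,\cU)$ over $\X$ is denoted by \Peps.
\end{ntn}

The sets $\Geps(\xi)$ are closed and balls are compact. Hence for $0\le r<\infty$,
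\begin{equation}\label{eq-ball}
\reps(x,\W)\le r\iff \Geps(\xi)\cap B(x,r)\ne\emptyset\ \text{ for all }\xi\in\W .
\end{equation}
The scenarios $\xi$ with $\Geps(\xi)\cap B(x,r)\neq\emptyset$ form a projection of a compact set. Therefore
\begin{equation}\label{eq-closure}
\reps(x,\W)=\reps(x,\overline{\W}),
\end{equation}
where $\overline{\W}$ is the closure of $\W$. The radii determine the biobjective problem, as the next lemma records (compare \cite[Lemma~7]{CGS16}).

\begin{lemma}\label{le-pareto}
If $\reps(x,\W)=\reps(x,\W')$ for all $x\in\X$ and $\varepsilon\in\R\cup\{\infty\}$, then $\Rec(\W)$ and $\Rec(\W')$ have the same Pareto front and the same recoverable-robust solutions.
\end{lemma}

\begin{proof}
Consider the triples $(x,\varepsilon,r)$ with $r<\infty$ for which $x$ extends to a feasible pair with objective vector at most $(\varepsilon,r)$. By \eqref{eq-ball}, both problems give the same set of triples. The Pareto front consists of the componentwise minimal vectors $(\varepsilon,r)$ occurring in this set. A point $x$ is recoverable-robust exactly if it occurs together with such a vector.
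\end{proof}

\subsection{Extreme points and related results}\label{sec-known}

Our starting point is \cite[Theorem~5]{CGS16}. Let $\cU=\conv\{\xi^1,\dots,\xi^N\}$, let $\X$ be convex, let $d(x,\cdot)$ be quasiconvex, and let $f$ and all $F_i$ be jointly quasiconvex. Then $\Rec(\cU)$ and $\Rec(\{\xi^1,\dots,\xi^N\})$ have the same recoverable-robust solutions. Example~5 of that paper shows that this fails for a linear equation with uncertain coefficients. Reductions to the vertices are also known in process design \cite{HG83}, for nonlinear adjustable robustness \cite{TTT08} and, most recently, for minmax regret \cite{BHS26}. These results give conditions under which vertices suffice, whereas we are interested in problems for which they do not.

Two earlier results lead to faces of higher dimension. In a zero-sum game whose payoff is convex in the minimizer's strategy $y\in\R^n$, the maximizer needs at most $n+1$ pure strategies \cite{BKS50}. In our terms this concerns a simplex $\cU$ and uncertainty that is affine and confined to the objective.

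Closest to our method is the work of Kedad-Sidhoum, Medvedev and Meunier on finite adaptability. They show that if $K$ closed sets cover the boundary of a polytope of dimension at least $K$, then their convex hulls cover the polytope \cite[Lemma~3.2]{KMM23}. For polytopes this yields the case $k=0$ of our Lemma~\ref{le-cover}, and hence Theorem~\ref{th-main} for $k=0$ and binary variables. The use of antipodal boundary points, followed by an induction over faces, appears there as well. For $k\ge1$ we have to deal with a continuum of convex sets, and for general integer variables with an arbitrarily large number of them.

\section{Reduction to low-dimensional faces}\label{sec-red}

\subsection{Rank and skeleton}

The following notion is in the spirit of low-rank nonconvexity in global optimization \cite{KTT97}.

\begin{ntn}
The uncertain problem has \emph{rank at most $k$} if there is a linear map $\pi:\R^n\times\R^M\to\R^k$ such that every $g\in\{f,F_1,\dots,F_m\}$ satisfies:
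\begin{itemize}
\item[\rm(R1)] $g(\cdot,\xi)$ is quasiconvex on $\Y$ for every $\xi\in\cU$;
\item[\rm(R2)] $g$ is quasiconvex on $(\Y\times\cU)\cap\pi^{-1}(u)$ for every $u\in\R^k$.
\end{itemize}
\end{ntn}

\begin{example}\label{ex-rank}
Rank $0$ is joint quasiconvexity. Further cases are the following.
\begin{enumerate}
\item Consider $\min\{c(\xi)^ty:A(\xi)y\le b(\xi),\ y\in\X\}$ with $A,b,c$ affine in $\xi$. Suppose that only $k$ variables have uncertain coefficients in $A$ or $c$. We then speak of $k$ \emph{uncertain columns}. Projecting onto these variables shows that the rank is at most $k$. The same bound holds if $A$ and $c$ depend on only $k$ coordinates of $\xi$. In both cases $b$ may depend on all of $\xi$.
\item If $y=(u,v)$ with $u\in\R^k$, then functions $g_i(A_i(\xi)u,v,\xi)$ with $g_i$ quasiconvex and $A_i$ affine give rank at most $k$.
\item If all functions are quasiconvex in $y$ and in $\xi$ separately, the rank is at most $n$.
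\end{enumerate}
\end{example}

\begin{ntn}
The \emph{$s$-skeleton} $\cU^{(s)}$ is the union of all faces of $\cU$ of dimension at most $s$, where $\cU$ counts as a face of itself.
\end{ntn}

Thus $\cU^{(0)}$ is the set of extreme points. Every $\xi\in\cU$ lies in the relative interior of exactly one face $\Phi(\xi)$. This face is compact, and $\dim\Phi(\xi')<\dim\Phi(\xi)$ for all $\xi'$ on its relative boundary, see \cite[Section~18]{Roc70}.

\subsection{Two covering lemmas}

Let $S^s$ be the unit sphere of $\R^{s+1}$. The Borsuk--Ulam theorem states that every continuous map $g:S^s\to\R^s$ satisfies $g(w)=g(-w)$ for some $w$, see \cite{Mat03}. We need a version for several set-valued maps. Its case $K=1$ is classical (see \cite{Gor06}), and the step to general $K$ is the usual join construction. We include the proof for completeness.

\begin{lemma}\label{le-bu}
Let $K\ge1$, $k\ge0$ and $s=K(k+1)-1$. Let $C_1,\dots,C_K\subseteq S^s\times\R^k$ be compact sets whose sections $C_j(w)=\{u:(w,u)\in C_j\}$ are convex. Suppose that for every $w$ at least one $C_j(w)$ is nonempty. Then $C_j(w)\cap C_j(-w)\ne\emptyset$ for some $j$ and $w$.
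\end{lemma}

\begin{proof}
For $u\in\R^k$ let $\iota_j(u)\in(\R\times\R^k)^K$ have $(1,u)$ as its $j$th block and zeros elsewhere. All these points lie in the affine space $E$ on which the first entries of the blocks sum to one, and $\dim E=s$. Define
\[ C(w)=\conv\bigcup_{j=1}^K\iota_j(C_j(w))\subseteq E . \]
These sets are nonempty and convex. The graph of $C$ is compact, since by Carath\'eodory's theorem convex combinations of $s+1$ points suffice.

For each integer $i\geq1$, cover $S^s$ by finitely many open balls of radius $1/i$ with centers $w_l\in S^s$. Take a subordinate continuous partition of unity $(\varphi_l)$ and points $c_l\in C(w_l)$, and put $g_i=\sum_l\varphi_lc_l$. The Borsuk--Ulam theorem gives $w^i$ with $g_i(w^i)=g_i(-w^i)=:c^i$. After passing to a subsequence, $w^i\to w$ and $c^i\to c$.

Let $\eta>0$. As the graph is compact, $C(w')$ lies in the $\eta$-neighborhood of $C(w)$ for all $w'$ close to $w$. This neighborhood is convex, so it contains $c^i$ for large $i$. Hence $c\in C(w)$, and in the same way $c\in C(-w)$.

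Choose a block $j$ of $c$ whose first entry $\mu$ is positive, and write this block as $(\mu,\mu u)$. Since $c\in C(w)$, the point $u$ is a convex combination of points of $C_j(w)$, so $u\in C_j(w)$. Likewise $u\in C_j(-w)$.
\end{proof}

For $Z\subseteq\R^n\times\cU$ we write $Z(\xi)=\{y:(y,\xi)\in Z\}$, and we say that $Z$ \emph{covers} $\xi$ if $Z(\xi)\neq\emptyset$.

\begin{lemma}\label{le-cover}
Let $\pi:\R^n\times\R^M\to\R^k$ be linear and let $Z_1,\dots,Z_K\subseteq\R^n\times\cU$ be compact. Suppose that all sets $Z_j(\xi)$ and $Z_j\cap\pi^{-1}(u)$ are convex, and let $s=K(k+1)-1$. If every point of $\cU^{(s)}$ is covered by some $Z_j$, then so is every point of $\cU$.
\end{lemma}

\begin{proof}
We show that $\xi^0\in\cU$ is covered by induction on the dimension of $\Phi=\Phi(\xi^0)$. For $\dim\Phi\le s$ this is the assumption.

Otherwise, identify an $(s+1)$-dimensional linear space parallel to $\Phi$ with $\R^{s+1}$, and define
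\begin{equation}\label{eq-gamma}
\gamma(w)=\xi^0+\max\{t\geq 0:\xi^0+tw\in\Phi\}\cdot w\qquad\text{for }w\in S^s .
\end{equation}
Since $\xi^0$ is relatively interior to the compact convex set $\Phi$, the map $\gamma$ is continuous and has its values on the relative boundary of $\Phi$. By induction, every $\gamma(w)$ is covered. The sets
\[ C_j=\{(w,\pi(y,\gamma(w))): w\in S^s,\ y\in Z_j(\gamma(w))\} \]
are compact. Their sections are affine images of the sets $Z_j(\gamma(w))$, and hence convex. Lemma~\ref{le-bu} yields $j$, $w$ and two points $(y^+,\gamma(w))$ and $(y^-,\gamma(-w))$ of $Z_j$ with the same image $u$ under $\pi$. As $Z_j\cap\pi^{-1}(u)$ is convex, the segment joining them lies in $Z_j$. Since $\xi^0$ lies between $\gamma(w)$ and $\gamma(-w)$, this segment contains a point of the form $(y,\xi^0)$.
\end{proof}

\subsection{The reduction theorem}

To handle integer variables we use Doignon's theorem \cite{Doi73}: if finitely many convex sets in $\R^p$ have no common integer point, then already some $2^p$ or fewer of them have none.

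\begin{theorem}\label{th-main}
Consider an uncertain problem of rank at most $k$ with $p$ integer variables, and let $s=2^p(k+1)-1$. Let $\W\subseteq\cU$ be any set with $\cU^{(s)}\subseteq\overline{\W}$. Then
\[ \reps(x,\W)=\reps(x,\cU)\qquad\text{for all }x\in\X\text{ and }\varepsilon\in\R\cup\{\infty\}. \]
In particular, $\Rec(\W)$ and $\Rec(\cU)$ have the same Pareto front and the same recoverable-robust solutions.
\end{theorem}

\begin{proof}
By \eqref{eq-closure}, Lemma~\ref{le-pareto} and monotonicity of the radius in $\W$, it suffices to prove $\reps(x,\cU)\le r$ for $r=\reps(x,\cU^{(s)})$. We may assume $r<\infty$. Dropping integrality, let
\[ Z=\{(y,\xi)\in\Y\times\cU:\ d(x,y)\le r,\ f(y,\xi)\le\varepsilon,\ F_i(y,\xi)\le0\text{ for all }i\}. \]
This set is compact by (A1)--(A3). By (A3), (R1) and (R2), all sets $Z(\xi)$ and $Z\cap\pi^{-1}(u)$ are convex. By \eqref{eq-ball} we know that $Z(\xi)\cap\X\ne\emptyset$ for $\xi\in\cU^{(s)}$, and we have to show this for all $\xi\in\cU$. For $p=0$ this is Lemma~\ref{le-cover} with $K=1$.

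Let $p\ge1$, and suppose that $Z(\xi^0)\cap\X=\emptyset$ for some $\xi^0\in\cU$. The projection $D$ of $Z(\xi^0)$ onto the first $p$ coordinates is compact, convex and free of integer points. Enclose $D$ in a bounded open box. Cut off each of the finitely many integer points of the box by an open halfspace containing $D$. Together with the halfspaces defining the box, this gives finitely many open halfspaces that contain $D$ and have no common integer point. By Doignon's theorem, $K=2^p$ of them, with repetitions allowed, have no common integer point. Their complements $H_1,\dots,H_K$ are closed halfspaces with
\[ \Z^p\subseteq H_1\cup\dots\cup H_K\qquad\text{and}\qquad H_j\cap D=\emptyset\ \text{ for all }j. \]
Put $Z_j=\{(y,\xi)\in Z:(y_1,\dots,y_p)\in H_j\}$. These sets inherit compactness and both convexity properties from $Z$. As the $H_j$ contain all integer points, every point of $\cU^{(s)}$ is covered by some $Z_j$. By Lemma~\ref{le-cover}, some $Z_j$ covers $\xi^0$. This contradicts $H_j\cap D=\emptyset$.
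\end{proof}

For $k=p=0$ we obtain the reduction to extreme points. In this case the sphere in Lemma~\ref{le-cover} consists of two points and compactness of $Z$ plays no role, so the proof becomes the convexity argument behind \cite[Theorem~5]{CGS16}. For a linear program with one uncertain column, or with one integer variable and an uncertain right-hand side, the edges of $\cU$ suffice. For linear programs with $p=0$ one can also reach the $k$-skeleton by fixing a dual solution and counting equations, but this route is not available for quasiconvex functions. We note that $s+1$ is the Helly number of $\Z^p\times\R^k$ \cite{AW12}, although the problem may have arbitrarily many continuous variables.

For $k\ge1$, neither (R1) nor (A2) can be omitted.

\begin{example}
Let $\cU$ be a triangle with edges $E_1,E_2,E_3$, and let $\X=[1,3]$, $f=0$ and $\pi(y,\xi)=y$. The constraint function
\[ F(y,\xi)=\min\Big\{\tfrac12,\ \min_{j=1,2,3}\big(|y-j|+{\rm dist}(\xi,E_j)\big)\Big\} \]
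is continuous. It satisfies {\rm(R2)}, because $|y-j|<\frac12$ holds for at most one $j$.

Alternatively, partition the boundary into half-open edges $E_1',E_2',E_3'$. Put $F(y,\xi)=\min\{\frac12,|y-j|\}$ for $\xi\in E_j'$, and $F(y,\xi)=\frac12$ for interior $\xi$. This function satisfies {\rm(R1)} and {\rm(R2)}.

In both cases ${\rm P}(\xi)$ is feasible on $\cU^{(1)}$ and nowhere else.
\end{example}

For a finite uncertainty set, $n+1$ scenarios determine the optimal radius \cite[Theorem~2]{CGS16}. Theorem~\ref{th-main} gives a counterpart for polytopes.

\begin{corollary}\label{co-helly}
Let $\cU=\conv\{\xi^1,\dots,\xi^N\}$, let the rank be at most $k$, let $p=0$, let $\X$ be compact and let $d$ come from a norm. For every $\varepsilon$ there is a set $V$ of at most $(n+1)(k+1)$ of the points $\xi^i$ with $\reps^*(\conv V)=\reps^*(\cU)$.
\end{corollary}

\begin{proof}
The case $\reps^*(\cU)=0$ is trivial. Let $0\le r<\reps^*(\cU)$. By Theorem~\ref{th-main}, the compact convex sets $\{x\in\X:d(x,\Geps(\xi))\le r\}$, $\xi\in\cU^{(k)}$, have no common point. By Helly's theorem, this is already true for at most $n+1$ scenarios. Each of them is a convex combination of at most $k+1$ points $\xi^i$. This gives a set $V$ of the required size with $\reps^*(\conv V)\ge r$. There are only finitely many choices for $V$, so the claim follows as $r$ tends to $\reps^*(\cU)$.
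\end{proof}

\subsection{Optimality of the skeleton}

We next show that the condition on $\W$ in Theorem~\ref{th-main} is also necessary.

\begin{theorem}\label{th-sharp}
Let $\cU$ be any polytope, let $k,p\ge0$ and $s=2^p(k+1)-1$. Let $\emptyset\neq\W\subseteq\cU$ with $\cU^{(s)}\not\subseteq\overline{\W}$. Then there is a mixed-integer linear problem for which $\Rec(\W)$ and $\Rec(\cU)$ have different sets of recoverable-robust solutions. It has at most $k$ uncertain columns and at most $p$ integer variables, all binary, and $d$ is given by the maximum norm.
\end{theorem}

\begin{proof}
By \eqref{eq-closure} and Lemma~\ref{le-pareto} we may assume that $\W$ is closed. We use $f=0$, so that the recoverable-robust solutions are the minimizers of the radius $r_0$.

Suppose first that $\W$ misses a vertex. Take an affine function $\ell:\cU\to[0,1]$ that equals $1$ exactly at this vertex. Use $\X=[0,1]$ and the constraint $y\ge\ell(\xi)$. The set of minimizers is $\{1\}$ for $\cU$, and the larger set $[\max_{\W}\ell,1]$ for $\W$.

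Now suppose that $\W$ contains all vertices but misses $\xi^0\in\cU^{(s)}$. Let $\psi$ be an affine function that vanishes on $\Phi=\Phi(\xi^0)$ and is positive on $\cU\setminus\Phi$. Choose affine maps $a_\sigma:\R^M\to\R$ and $P_\sigma:\R^M\to\R^k$, $\sigma\in\{0,1\}^p$, with $\sum_\sigma a_\sigma=0$, whose only common zero in $\Phi$ is $\xi^0$. This is possible because $(2^p-1)+2^pk=s\ge\dim\Phi$ of their components can be chosen freely. After scaling,
\begin{equation}\label{eq-scale}
|a_\sigma(\xi)|+\|P_\sigma(\xi)\|_1+\psi(\xi)\le1\qquad\text{for all }\sigma\text{ and all }\xi\in\cU .
\end{equation}
Finally, let $\ell$ be affine with $\ell(\cU)=[-2,2]$. We use the variables
\[ (z,u,t,v)\in\X=\{0,1\}^p\times[-1,1]^k\times[-4,1]\times[-2,2] \]
and the constraints
\[ v=\ell(\xi),\qquad t\ge a_\sigma(\xi)+u^tP_\sigma(\xi)-\psi(\xi)-2\|z-\sigma\|_1\quad\text{for all }\sigma\in\{0,1\}^p . \]
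The term $\|z-\sigma\|_1$ is affine on $[0,1]^p$, and only the columns of $u$ are uncertain.

By \eqref{eq-scale}, the inequality with $\sigma=z$ implies all the others. The smallest feasible value of $t$ in scenario $\xi$ is therefore
\[ \varphi(\xi)=\min_\sigma\big(a_\sigma(\xi)-\|P_\sigma(\xi)\|_1\big)-\psi(\xi)\ \ge\ -1 . \]
Bounding the minimum by the average gives $\varphi\le-2^{-p}\sum_\sigma\|P_\sigma\|_1-\psi\le0$. If $\varphi(\xi)=0$, then $\psi(\xi)=0$ and all $P_\sigma(\xi)$ vanish. Then $\min_\sigma a_\sigma(\xi)=0$, so all $a_\sigma(\xi)$ vanish as well, and $\xi=\xi^0$. Hence
\[ -1\le\max_{\W}\varphi<0=\varphi(\xi^0)=\max_{\cU}\varphi . \]

Let $\W'\in\{\W,\cU\}$. Since $\ell$ attains both $-2$ and $2$ at vertices, we have $r_0(x,\W')\ge2+|x_v|$. Moreover, $r_0(x,\W')\ge\max_{\W'}\varphi-x_t$. Conversely, suppose that
\begin{equation}\label{eq-opt}
x_v=0\qquad\text{and}\qquad x_t\ge\max_{\W'}\varphi-2 .
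\end{equation}
In scenario $\xi\in\W'$, choose $(z,u)$ attaining $\varphi(\xi)$, and put $t=\max\{x_t,\varphi(\xi)\}$ and $v=\ell(\xi)$. This recovery costs at most $2$. Thus the optimal radius is $2$, and its minimizers in $\X$ are described by \eqref{eq-opt}. This set is strictly larger for $\W$ than for $\cU$.
\end{proof}

\subsection{Problems with finite radius}

For separately quasiconvex functions, Theorem~\ref{th-main} gives the $n$-skeleton. One more dimension can be saved once the radius is known to be finite.

\begin{theorem}\label{th-finite}
Let $p=0$, and let $f$ and all $F_i$ be quasiconvex in $y$ and in $\xi$ separately. If $\reps(x,\cU)<\infty$, then $\reps(x,\cU)=\reps(x,\cU^{(n-1)})$.
\end{theorem}

\begin{proof}
Let $R=\reps(x,\cU)$ and $r=\reps(x,\cU^{(n-1)})\le R$. Suppose that $\Geps(\xi^0)\cap B(x,r)=\emptyset$, and choose such a scenario $\xi^0$ with $\dim\Phi(\xi^0)$ minimal. This dimension is at least $n$. Define $\gamma$ on $S^{n-1}$ as in \eqref{eq-gamma}, and extend it to the unit ball by $\gamma(tw)=\xi^0+t(\gamma(w)-\xi^0)$ for $0\le t\le1$. For $(v,h)\in S^n\subseteq\R^n\times\R$ put
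\[
C(v,h)=\begin{cases}
B(x,r)&\text{if }(v,h)=(0,1),\\
\Geps(\gamma(2v))\cap B(x,R)&\text{if }h<0\text{ and }\|v\|_2\le\frac12,\\
\Geps(\gamma(v/\|v\|_2))\cap B(x,r)&\text{otherwise.}
\end{cases}
\]
These sets are convex. They are nonempty, in the third case by the minimality of $\dim\Phi(\xi^0)$.

By (A2), the graph of $C$ is relatively closed over each of the three regions. The first two regions are closed. The boundary of the third consists of the pole $(0,1)$ and the rim $\{h<0,\ \|v\|_2=\frac12\}$. At the pole, limits from the third region lie in $B(x,r)$. On the rim they lie in $\Geps(\gamma(2v))\cap B(x,r)\subseteq C(v,h)$. Hence the graph is compact.

By Lemma~\ref{le-bu} with $K=1$ and $k=n$, there is a point $y\in C(v,h)\cap C(-v,-h)$ for some $(v,h)$. The second region contains no antipodal pair, so $y\in B(x,r)$. If $v=0$, then $y\in C(0,-1)\subseteq\Geps(\xi^0)$. Otherwise $y\in\Geps(\gamma(\alpha v))\cap\Geps(\gamma(-\beta v))$ for some $\alpha,\beta>0$. Since $\xi^0$ lies between these two scenarios, quasiconvexity in $\xi$ again gives $y\in\Geps(\xi^0)$. This is a contradiction.
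\end{proof}

\begin{example}
In \cite[Example~5]{CGS16} the feasible sets are lines in the plane and $\cU$ is a triangle. The vertices do not suffice there, but by Theorem~\ref{th-finite} the edges do.

The dimension $n-1$ cannot be lowered. For $\cU=[-1,1]^{n-1}$, the Euclidean distance from $0$ to the hyperplane $y_n+\sum_{i<n}\xi_iy_i=1$ is largest only at $\xi=0$. The constraint $\xi y=1$ with $\cU=[-1,1]$ and $\X=\R$ shows that finiteness of the radius is needed.
\end{example}

\section{Solving \Peps{} for a polytope}\label{sec-solve}

In this section $\cU=\conv\{\xi^1,\dots,\xi^N\}$ and $\varepsilon\in\R$. We write $F_0=f-\varepsilon$.

\subsection{A finite set of scenarios}

Assume that there are seminorms $|\cdot|_i$ on $\R^M$ with
\[ |F_i(y,\xi)-F_i(y,\xi')|\le|\xi-\xi'|_i\qquad\text{for all }y\in\X,\ \xi,\xi'\in\cU,\ i=0,\dots,m . \]
Let $\Delta_i=\max_{a,b}|\xi^a-\xi^b|_i$. This number bounds the effect of the uncertainty on $F_i$.

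\begin{ntn}
A point $y\in\X$ is a \emph{$\delta$-recovery} for $\xi$ if $F_i(y,\xi)\le\delta\Delta_i$ for $i=0,\dots,m$.
\end{ntn}

A fine net of the whole set $\cU$ has in general exponential size in $\dim\cU$. By Theorem~\ref{th-main}, only the skeleton has to be discretized.

\begin{theorem}\label{th-net}
Let the rank be at most $k$, let $s=2^p(k+1)-1$, $\delta>0$ and $q=\max\{1,\lceil s/\delta\rceil\}$. Let $\cU_q$ consist of the convex combinations of at most $s+1$ points $\xi^a$ whose weights are multiples of $1/q$. Then
\[ |\cU_q|\le N^{s+1}(s/\delta+2)^s . \]
Whenever $r=\reps(x,\cU_q)$ is finite, every $\xi\in\cU$ has a $\delta$-recovery in $B(x,r)$.
\end{theorem}

\begin{proof}
A point of $\cU_q$ is determined by $s+1$ indices and $s$ weights. Since $q+1\le s/\delta+2$, the bound on $|\cU_q|$ follows.

By Carath\'eodory's theorem, any $\xi\in\cU^{(s)}$ is a convex combination $\sum_{j=0}^s\lambda_j\xi^{a_j}$. Round $\lambda_1,\dots,\lambda_s$ down to multiples $\lambda_j'$ of $1/q$, and give the remaining weight to $\xi^{a_0}$. The resulting point $\xi'\in\cU_q$ satisfies
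\[ |\xi-\xi'|_i=\Big|\sum_{j=1}^s(\lambda_j-\lambda_j')(\xi^{a_j}-\xi^{a_0})\Big|_i\le\frac sq\,\Delta_i\le\delta\Delta_i . \]
Thus any point of $\Geps(\xi')\cap B(x,r)$ is a $\delta$-recovery for $\xi$. This proves the claim on $\cU^{(s)}$. The problem with objective $0$ and constraints $F_i-\delta\Delta_i\le0$, $i=0,\dots,m$, still has rank at most $k$. Theorem~\ref{th-main} applied to this problem extends the claim to $\cU$.
\end{proof}

\subsection{Linear problems with block norms}

We now consider the linear problems of Example~\ref{ex-rank} with rational data and $p=0$. The set $\X$ is a polytope given by inequalities. The metric comes from a block norm, i.e., its unit ball is a polytope, given by its vertices or by its facets. We use the seminorms $|h|_i=\max_{y\in\X}|F_i(y,h)-F_i(y,0)|$. In particular, a $\delta$-recovery satisfies every constraint that does not depend on $\xi$ exactly.

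\begin{ntn}
An algorithm \emph{$\delta$-solves} \Peps{} if it either reports correctly that $\reps^*(\cU)=\infty$, or returns $x\in\X$ and a finite $r\le\reps^*(\cU)$ such that every $\xi\in\cU$ has a $\delta$-recovery in $B(x,r)$.
\end{ntn}

\begin{theorem}\label{th-lp}
For a linear problem of rank at most $k$, \Peps{} can be $\delta$-solved by one linear program with at most $N^{k+1}(k/\delta+2)^k$ scenarios. For fixed $k$, this takes time polynomial in the input length and in $1/\delta$.

Suppose in addition that for some $\tau>0$ every $\xi\in\cU$ has a point $y^\circ\in\X$ with $F_i(y^\circ,\xi)\le-\tau\Delta_i$ for $i=0,\dots,m$. Then the returned point $x$ satisfies
\[ \reps(x,\cU)\le\reps^*(\cU)+\frac{\delta}{\tau}\,{\rm diam}_d(\X). \]
\end{theorem}

\begin{proof}
As in \cite[Theorem~3]{CGS16}, the problem
\[ \min\{r:\ x\in\X,\ y^\xi\in\Geps(\xi)\text{ and }d(x,y^\xi)\le r\text{ for all }\xi\in\cU_q\} \]
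is a linear program of size polynomial in the input length, $\log q$ and $|\cU_q|$. Its value is at most $\reps^*(\cU)$, because $\cU_q\subseteq\cU$. If it is infeasible, then $\reps^*(\cU)=\infty$. Otherwise an optimal pair $(x,r)$ is a valid output by Theorem~\ref{th-net}.

For the second claim, let $y\in B(x,r)$ be a $\delta$-recovery for $\xi$. The point $(\tau y+\delta y^\circ)/(\tau+\delta)$ lies in $\Geps(\xi)$. Its distance from $y$ is at most $\frac\delta\tau\,{\rm diam}_d(\X)$.
\end{proof}

For $k=0$ the set $\cU_q$ consists of the points $\xi^a$, and we get the exact algorithm of \cite[Theorem~6]{CGS16}. For $k\geq1$, both the error and an exponent linear in $k$ are unavoidable. Part~1 of the next theorem is a variant of a result of Boveroux, Carvalho, Lodi and Louveaux \cite{BCLL26}. They showed, by dualizing the instances of \cite{Mat96}, that maximizing the value of a linear program over one matrix parameter is NP-hard. We give a proof for one uncertain column and bounded $\X$.

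\begin{theorem}\label{th-hard}
Let $L$ be the input length of a linear problem with $k$ uncertain columns, and let $0<\delta<1$.
\begin{enumerate}
\item Unless ${\rm P}={\rm NP}$, no algorithm $\delta$-solves \Peps{} in time polynomial in $L$ and $\log(1/\delta)$, even for $k=1$ and $N=2$.
\item Unless the exponential time hypothesis fails, no algorithm $\delta$-solves \Peps{} in time $g(k)(L/\delta)^{o(k)}$ for any computable function $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f^*(\xi)$ be the optimal value of ${\rm P}(\xi)$. Since $\X$ is bounded, $\reps^*(\cU)$ is finite exactly if $f^*\le\varepsilon$ on $\cU$.

1. It is NP-hard to compute $\mu=\max\{(a^t\lambda)^2-w^t\lambda:\lambda\in Q\}$ for rational vectors $a,w$ and a nonempty rational polytope $Q=\{\lambda:D\lambda\le e\}$, see \cite{PV91,Mat96}. Choose $\rho>\max_Q|a^t\lambda|$, let $\cU=[-\rho,\rho]$, and consider
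\[ {\rm P}(\xi)\qquad\min\{e^tv-\xi u:\ u=\xi,\ D^tv=2\xi a-w,\ (u,v)\in\X\}, \]
where $\X$ is given by $|u|\le\rho$ and $0\le v_j\le R$. By Cramer's rule, $R$ can be chosen of polynomial encoding length such that it bounds all basic solutions $v$ for all $\xi\in\cU$. Only the column of $u$ is uncertain. Duality gives
\[ f^*(\xi)=\max_{\lambda\in Q}\,(2\xi a-w)^t\lambda-\xi^2,\qquad\text{hence}\qquad\max_{\cU}f^*=\mu . \]
A report of infeasibility therefore proves $\mu>\varepsilon$.

On the other hand, let $(u,v)$ be a $\delta$-recovery for $\xi$, and let $\eta=\delta\max_i\Delta_i$. For all $\lambda\in Q$,
\[ \varepsilon+\eta\ \ge\ e^tv-\xi u\ \ge\ \lambda^tD^tv-\xi u\ \ge\ (2\xi a-w)^t\lambda-\xi^2-\eta(\|\lambda\|_1+\rho). \]
Any other output therefore proves $\mu\le\varepsilon+\Gamma\delta$, with a number $\Gamma$ of polynomial encoding length that does not depend on $\varepsilon$ or $\delta$. Bisection on $\varepsilon$ then determines polynomially many digits of $\mu$ in polynomial time. As $\mu$ is attained at a vertex of $Q$, it is a rational number of polynomial encoding length. It can thus be recovered exactly by continued fractions.

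2. In \textsc{Multicolored Clique} we are given a graph $(V,E)$ with $N$ vertices, partitioned into nonempty classes $V_1,\dots,V_k$. We ask for a clique with one vertex in each class. Under the exponential time hypothesis this cannot be decided in time $g(k)N^{o(k)}$, see \cite[Chapter~14]{CFK15}.

Let $\cU$ be the standard simplex in $\R^V$ and write $\xi(V_j)=\sum_{a\in V_j}\xi_a$. Over $(u,v)\in\X=[-1,1]^k\times[0,1]^E$ consider
\begin{align*}
{\rm P}(\xi)\qquad\min\ &\sum_{ab\in E}v_{ab}+N\sum_{j=1}^ku_j\big(\xi(V_j)-\tfrac1k\big)\\
\text{s.t. }&\xi_a+\xi_b-\tfrac1k-v_{ab}\le0\qquad\text{for all }ab\in E .
\end{align*}
There are $k$ uncertain columns, $\Delta_0\le2N$, and $\Delta_i\le1$ for $i\geq1$. We have
\[ f^*(\xi)=h(\xi)-N\sum_{j=1}^k\big|\xi(V_j)-\tfrac1k\big|,\qquad\text{where}\quad h(\xi)=\sum_{ab\in E}\max\{0,\xi_a+\xi_b-\tfrac1k\}. \]
Let $\Pi=\{\xi\in\cU:\xi(V_j)=1/k\text{ for all }j\}$. The function $h$ is convex and $N$-Lipschitz with respect to $\|\cdot\|_1$, and $\sum_j|\xi(V_j)-1/k|$ is the $\|\cdot\|_1$-distance from $\xi$ to $\Pi$. Hence $\max_\cU f^*=\max_\Pi h$, and this maximum is attained at a vertex of $\Pi$. Such a vertex puts weight $1/k$ on one element of each class. Its value $h$ is $1/k$ times the number of edges between the chosen elements.

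Put $\varepsilon=\big(\binom k2-1\big)/k$ and $\delta=1/(k^3+2kN)$. If there is no clique, then $f^*\le\varepsilon$, and the algorithm must return a pair $(x,r)$. If there is a clique, a $\delta$-recovery for the corresponding vertex of $\Pi$ would give
\[ \tbinom k2\big(\tfrac1k-\delta\big)\le\sum_{ab\in E}v_{ab}\le\varepsilon+2N\delta, \]
which is false for our $\delta$. So the algorithm must report infeasibility. Since $L$ and $1/\delta$ are polynomial in $N$, the claim follows.
\end{proof}

\section{Summary and conclusion}\label{sec-concl}

The reduction to extreme points is the first member of a family of exact reductions. These are governed by two numbers, the rank and the number of integer variables. Table~\ref{tab} lists the cases.

\begin{table}[htbp]
\centering\small
\begin{tabular}{p{4.3cm}|p{1.5cm}|p{7.6cm}}
functions & integer variables & results\\
\hline\hline
jointly quasiconvex & none & extreme points suffice \cite{CGS16}\\
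\hline
rank at most $k$ & $p$ & the $(2^p(k+1)-1)$-skeleton suffices (Theorem~\ref{th-main}) and is needed for every polytope (Theorem~\ref{th-sharp})\\
\hline
separately quasiconvex, finite radius & none & the $(n-1)$-skeleton determines the radius (Theorem~\ref{th-finite})\\
\hline
rank at most $k$, Lipschitz in $\xi$ & $p$ & for fixed $k$ and $p$, polynomially many scenarios give error $\delta$ (Theorem~\ref{th-net})\\
\hline
linear, rank at most $k$, block norm & none & approximation scheme for fixed $k$ (Theorem~\ref{th-lp}) and lower bounds (Theorem~\ref{th-hard})\\
\hline\hline
\end{tabular}
\caption{Scenarios needed for $\Rec(\cU)$ and \Peps.}\label{tab}
\end{table}

The proof of Theorem~\ref{th-main} uses the first-stage decision and the metric only through the set $Z$. It therefore applies to any two-stage robust problem in which, for a fixed first-stage decision and cost bound, the relaxed second stage defines a compact set with the same two convexity properties.

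Our polynomial-time result is restricted to continuous variables. For $p\ge1$, Theorem~\ref{th-net} still gives few scenarios, but each of them brings its own integer variables. We leave open for which problem classes the resulting mixed-integer program can be solved efficiently.

\end{document}
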